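# Dynamic Social Choice under Nonlocal Axioms

Claude

*Autonomous unpublished manuscript*

**Abstract**

When preferences evolve in response to collective decisions, a social choice function becomes a policy in a Markov decision process. For constant numbers of alternatives and agent types, Parkes and Procaccia showed how to compute an optimal policy in polynomial time under an anonymous local axiom, under ontoness, or under nondictatorship. We extend their results to every symmetric, efficiently testable axiom whose *repair number* is bounded. This class includes the absence of dummies, the absence of vetoers, nondictatorship on the reachable states (which they posed as an open problem), and all combinations of these axioms with theirs. We also show that no such result holds for nonlocal axioms in general unless P = NP: with three alternatives and at most six types, optimization is NP-hard under each of monotonicity, neutrality, and anonymity.

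## 1 Introduction

A group that makes decisions repeatedly is changed by what it decides. Consider an association whose members choose a campaign every month. Each campaign alters their opinions, and with them the next vote. The association would like a voting rule that performs well over time, but its charter also requires the rule to be fair.

**Social choice MDPs.** Parkes and Procaccia [10] model this situation as a Markov decision process (MDP) with preference profiles as states and alternatives as actions. Policies are then social choice functions, and axioms are constraints on policies. There are exponentially many states in the number of agents $n$. Nevertheless, for anonymous rewards and constant numbers of alternatives and agent types, they find optimal policies in polynomial time under any anonymous *local* axiom, that is, one that constrains each state separately. Two further algorithms handle the nonlocal axioms of ontoness and nondictatorship, for a single initial state [10, Theorems 5.4 and 5.8].

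These two axioms give our association little protection. An onto, nondictatorial rule may ignore all members but two. It may even obey a single member in every profile that can actually occur. Parkes and Procaccia leave open the problem of excluding the latter behavior, as well as the complexity of other nonlocal axioms, and they conjecture that their axioms can be imposed together. We therefore ask:

> *Under which nonlocal axioms can an optimal deterministic policy be computed in polynomial time?*

**Our results and techniques.** To *repair* a policy is to change its actions until it satisfies a given axiom. The *repair number* of the axiom is the size of the largest inclusion-minimal repair. Our main result, Theorem 4.4, gives a polynomial-time algorithm for every symmetric, efficiently testable axiom with a bounded repair number, under the same assumptions on the MDP as in [10]. A local axiom may be imposed at the same time. The objective may be the value of an initial state, the expected value under a symmetric initial distribution, or the worst-case value.

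The ontoness algorithm of [10] guesses a few states that witness the axiom. Many axioms have no small witness; the requirement that every agent be pivotal is an example. We instead guess the states where the optimal policy is not greedy with respect to its own value function. We prove that, for a suitable optimal policy, there are at most as many such states as the repair number.

Section 5 bounds the repair numbers of specific axioms. The most involved case is nondictatorship on the reachable states. The outcome, Corollary 5.6, solves that open problem and confirms the conjecture on combinations.

Section 6 gives negative answers for other axioms. Optimization is NP-hard under monotonicity, neutrality, or anonymity. Under ontoness on the reachable states, the optimal value can have exponentially many digits.

**Related work.** To our knowledge, the algorithms of [10] are the strongest previous results for this problem. Boutilier and Procaccia [3] use the model to justify distance-based voting rules, and Kulkarni and Neth [7] impose axioms on its rewards. Neither paper gives algorithms for further axioms on policies.

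We take from [10] the solution of the local case, which rests on symmetry reduction [13, 15], and the device of refining a partition of the agents to isolate a few states. Policy improvement on an arbitrary subset of states is classical; Mansour and Singh [9] use it to analyze policy iteration. The closest relative of our structural lemma is a theorem of Dai and Goldsmith [4], by which the $k$th best policy of an MDP differs from a better one in a single state.

Constrained MDPs [1] concern bounds on expected costs, rather than conditions on the policy as a function. Hardness is known for other restricted classes of policies [2, 8]. Those reductions choose the transition graph freely, whereas ours must work with a constant number of transition models of constant size.

## 2 Preliminaries

### 2.1 Markov decision processes

An MDP $\mathcal M=(\mathcal S,A,R,P)$ has finite sets of states and actions, rewards $R(s,a)$, and transition probabilities $P(s'|s,a)$. A *policy* is a function $\pi:\mathcal S\to A$. For a discount factor $\gamma\in[0,1)$, let $V_\pi(s)$ be its expected discounted reward from $s$, and let
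$$Q_\pi(s,a)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)V_\pi(s').$$
Thus $V_\pi(s)=Q_\pi(s,\pi(s))$. Inequalities between value functions are pointwise.

A *restriction* $\Psi$ assigns a nonempty set $\Psi(s)\subseteq A$ to each state. A policy $\pi$ is *$\Psi$-consistent* if $\pi(s)\in\Psi(s)$ for all $s$. We need two standard facts [12].

- **(M1)** If $Q_\pi(s,\pi'(s))\ge V_\pi(s)$ for all $s$, then $V_{\pi'}\ge V_\pi$.
- **(M2)** The Bellman equations $V(s)=\max_{a\in\Psi(s)}[R(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s')]$ have a unique solution $V_\Psi$. A $\Psi$-consistent policy that attains all the maxima has value function $V_\Psi$.

Fix an order on $A$. The *canonical policy* $\pi_\Psi$ selects, in each state $s$, the first action of $\Psi(s)$ that attains the maximum in (M2).

### 2.2 Social choice

There is a set $N$ of $n\ge2$ agents and a set $A$ of $m\ge2$ alternatives. Let $\mathcal L$ be the set of strict rankings of $A$. A *profile* $s\in\mathcal L^n$ gives a ranking $s(i)$ to each agent $i$, and we write $d_i(s)$ for the top alternative of $s(i)$. A social choice function $\pi:\mathcal L^n\to A$ is:

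- *onto* if every alternative is selected in some profile;
- *nondictatorial* if $\pi\ne d_i$ for all $i$;
- *veto-free* if, for every $i$, there is a profile $s$ such that $\pi(s)$ is last in $s(i)$;
- *$\ell$-pivotal* if at least $\ell$ agents are pivotal.

Here agent $i$ is *pivotal* if $\pi$ differs on two profiles that differ only in the ranking of $i$, and is a *dummy* otherwise. So $n$-pivotality says that there are no dummies.

The function is *monotone* if the selected alternative remains selected when it moves up in some rankings and the relative order of the others is unchanged. It is *neutral* if $\pi(\sigma s)=\sigma(\pi(s))$ for every profile $s$ and permutation $\sigma$ of $A$. It is *anonymous* if permuting the agents never changes the outcome.

## 3 The Model

In a *social choice MDP* [10], $\mathcal S=\mathcal L^n$, the actions are the alternatives, and
$$P(s'|s,a)=\prod_{i\in N}P_i(s'(i)|s(i),a).$$
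Agents with equal $P_i$ have the same *type*. Throughout, $R$ is *anonymous*: it depends on the state only through the number of agents holding each ranking. All numbers are rational, and polynomial time means polynomial in $n$ and in their encoding length.

Let $\Theta$ be a partition of $N$ into *blocks*, each consisting of agents of one type. Let $G_\Theta$ be the group of permutations of $N$ that preserve every block. It acts on states by $(\mu s)(\mu(i))=s(i)$, and this action preserves $R$ and $P$. We call its orbits *classes*. A class is specified by the number of agents with each ranking in each block, so there are at most $(n+1)^{m!|\Theta|}$ classes.

A function on states, such as a policy or a restriction, is *$\Theta$-symmetric* if it is constant on classes. We represent such a function by a table indexed by the classes. Pareto optimality and Condorcet consistency are examples of $\Theta$-symmetric restrictions.

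The following is essentially [10, Theorem 4.10].

**Lemma 3.1.** *Let $m$ and $|\Theta|$ be constant, and let $\Psi$ be a $\Theta$-symmetric restriction. Then $V_\Psi$ and $\pi_\Psi$ are $\Theta$-symmetric and can be computed in polynomial time.*

*Proof.* The group $G_\Theta$ preserves the Bellman equations. Hence it preserves their unique solution and the sets of maximizing actions. The probabilities of moving from $s$ to the various classes under action $a$ are the coefficients of
$$\prod_{\theta\in\Theta}\prod_{i\in\theta}\sum_{\succ\in\mathcal L}P_i(\succ|s(i),a)\,z_{\theta,\succ},$$
a polynomial of degree $n$ in a constant number of variables. We can therefore construct the MDP on classes and solve it by linear programming. ∎

We next specify the constraints and objectives that we allow. Call a function on states *compact* if it is given as a $\Theta'$-symmetric table, for a refinement $\Theta'$ of $\Theta$ with a constant number of blocks. Exponents in running times may depend on that constant.

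**Definition 3.2.** An *axiom* is a set $\mathcal P$ of policies, which may depend on the instance. It is *$\Theta$-invariant* if $\pi\in\mathcal P$ implies $\pi\circ\mu\in\mathcal P$ for all $\mu\in G_\Theta$. It is *testable* if membership of compact policies can be decided in polynomial time.

The individual policies in an invariant axiom need not be symmetric.

**Definition 3.3.** A *$\Theta$-objective* is a nondecreasing function $\Phi:\mathbb R^{\mathcal S}\to\mathbb R$ that satisfies $\Phi(V\circ\mu)=\Phi(V)$ for all $\mu\in G_\Theta$ and can be evaluated in polynomial time on compact $V$.

Examples are $\min_sV(s)$ and $\sum_s\nu(s)V(s)$, where $\nu$ is a $\Theta$-symmetric distribution. The objective $V(\hat s)$ of [10] is a special case. Indeed, if we split the blocks according to the rankings in $\hat s$, then $\{\hat s\}$ becomes a class and $|\Theta|$ grows by a factor of at most $m!$.

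Finally, let $I$ be a nonempty union of classes, which represents the possible initial states. Let $\mathrm{Reach}(\pi)$ be the set of states that can be reached from $I$ under $\pi$ in zero or more steps of positive probability. A policy $\pi$ is *reachably nondictatorial* if for every $i$ there is $s\in\mathrm{Reach}(\pi)$ with $\pi(s)\ne d_i(s)$. It is *reachably onto* if it selects every alternative somewhere in $\mathrm{Reach}(\pi)$.

## 4 Repairs and Optimal Policies

### 4.1 The repair number

Given policies $\pi$ and $\rho$, let $D(\pi,\rho)$ be the set of states where they differ. For $B\subseteq D(\pi,\rho)$, the *hybrid* $\pi_B$ follows $\rho$ on $B$ and $\pi$ elsewhere.

**Definition 4.1.** A policy $\pi\in\mathcal P$ is a *minimal $\mathcal P$-repair* of $\rho$ if $\pi_B\notin\mathcal P$ for every nonempty $B\subseteq D(\pi,\rho)$. The *repair number* $\mathrm{rep}(\mathcal P)$ is the maximum of $|D(\pi,\rho)|$ over all such pairs, or $0$ if $\mathcal P$ is empty.

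Intuitively, a constrained optimum would like to switch to the greedy action wherever it can, and only the axiom prevents it from doing so. It should therefore be a minimal repair of its own greedy policy. Ties require care, because arbitrary choices among tied actions could destroy all symmetry.

To *pin* a state $s$ in $\Psi$ is to replace $\Psi(s)$ by one of its singleton subsets. The next lemma holds for every MDP.

**Lemma 4.2.** *Let $\pi_0\in\mathcal P$ be $\Psi$-consistent. There is a restriction $\Psi^*$, obtained from $\Psi$ by pinning at most $\mathrm{rep}(\mathcal P)$ states, such that $\pi_{\Psi^*}\in\mathcal P$ and $V_{\Psi^*}\ge V_{\pi_0}$.*

*Proof.* Among the $\Psi$-consistent policies in $\mathcal P$ whose value function is at least $V_{\pi_0}$, choose $\pi$ to maximize $\sum_sV_\pi(s)$. Subject to this, minimize the sum over $s$ of the position of $\pi(s)$ in the order on $A$. Let $\rho(s)$ be the first action in $\Psi(s)$ that maximizes $Q_\pi(s,\cdot)$ over $\Psi(s)$.

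We claim that $\pi$ is a minimal $\mathcal P$-repair of $\rho$. Suppose that $\pi_B\in\mathcal P$ for a nonempty $B\subseteq D(\pi,\rho)$. This hybrid is $\Psi$-consistent, and $V_{\pi_B}\ge V_\pi$ by (M1). The choice of $\pi$ forces $V_{\pi_B}=V_\pi$, and hence $Q_{\pi_B}=Q_\pi$. For each $s\in B$ we obtain
$$Q_\pi(s,\rho(s))=V_{\pi_B}(s)=V_\pi(s)=Q_\pi(s,\pi(s)).$$
So $\pi(s)$ is also a maximizer, and $\rho(s)$ strictly precedes it. Then $\pi_B$ has a smaller sum of positions, a contradiction.

It follows that $|D(\pi,\rho)|\le\mathrm{rep}(\mathcal P)$. Obtain $\Psi^*$ by pinning each $s\in D(\pi,\rho)$ to $\pi(s)$. In every state, $\pi(s)$ is now the first maximizer of $Q_\pi(s,\cdot)$ over $\Psi^*(s)$. Thus $V_\pi$ solves the Bellman equations of $\Psi^*$. By (M2), $V_\pi=V_{\Psi^*}$ and $\pi=\pi_{\Psi^*}$. ∎

The repair number is exactly the right parameter for this lemma.

**Observation 4.3.** *For every nonempty $\mathcal P$, there are an MDP on $\mathcal S$ and a policy $\pi_0\in\mathcal P$ for which Lemma 4.2 requires $\mathrm{rep}(\mathcal P)$ pinned states.*

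Indeed, let $\pi_0$ be a largest minimal repair of some $\rho$. Allow all actions and make every state absorbing. Give reward $2$ to $\rho(s)$, reward $1$ to $\pi_0(s)$ when it is different, and reward $0$ otherwise; these rewards need not be anonymous. The policies that dominate $\pi_0$ are the hybrids, and only $\pi_0$ among them is in $\mathcal P$. A canonical policy follows $\rho$ in all unpinned states, so all of $D(\pi_0,\rho)$ must be pinned.

### 4.2 The algorithm

It remains to search for the pinned states, and it suffices to do so up to symmetry. Step 1(a) below is the Carve-Out operation of [10], applied to several states at once.

**Algorithm 1.** Compute-Optimal$(\mathcal M,\Theta,\Psi,\mathcal P,\Phi,k)$

1. For each $q\in\{0,\dots,k\}$, take one representative from each $G_\Theta$-orbit of tuples $(s_1,\dots,s_q)$ of distinct states. For each representative:
   - (a) Obtain $\Theta'$ by splitting every block of $\Theta$ according to $(s_1(i),\dots,s_q(i))$.
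   - (b) For every restriction $\Psi'$ obtained from $\Psi$ by pinning $s_1,\dots,s_q$, compute $\pi_{\Psi'}$ and $V_{\Psi'}$ as $\Theta'$-symmetric tables and add them to a list.
2. Among the listed policies in $\mathcal P$, return one whose value function maximizes $\Phi$. If there is none, report infeasibility.

**Theorem 4.4.** *Let $\mathcal M$ be a social choice MDP with an anonymous reward function, and let $\Theta$ refine the partition into types. Let $\Psi$ be a $\Theta$-symmetric restriction, let $\Phi$ be a $\Theta$-objective, and let $\mathcal P$ be a $\Theta$-invariant, testable axiom with $\mathrm{rep}(\mathcal P)\le k$. If $m$, $|\Theta|$, and $k$ are constant, then:*

1. *Algorithm 1 runs in polynomial time.*
2. *It returns a policy that maximizes $\Phi(V_\pi)$ over all $\Psi$-consistent $\pi\in\mathcal P$, or correctly reports that there is no such policy.*

*Proof.* For part 1, count the agents $i$ in each block with each value of $(s_1(i),\dots,s_q(i))\in\mathcal L^q$. Two tuples lie in the same orbit exactly when these counts agree. There are thus at most $(n+1)^{(m!)^q|\Theta|}$ orbits, and we can construct representatives by enumerating the counts. Each representative yields at most $m^q$ restrictions.

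The partition $\Theta'$ has at most $(m!)^k|\Theta|$ blocks. Every $s_j$ is fixed by $G_{\Theta'}$, so $\Psi'$ is $\Theta'$-symmetric and Lemma 3.1 applies. All listed tables are compact, so step 2 also takes polynomial time.

For part 2, every listed policy is $\Psi$-consistent, so any policy returned is feasible. Conversely, let $\pi_0$ be any feasible policy, and let $\Psi^*$ be given by Lemma 4.2. Some $\mu\in G_\Theta$ maps the tuple of its pinned states to the representative of that tuple's orbit. The algorithm therefore considers the restriction $\Psi'=\Psi^*\circ\mu^{-1}$.

Since $\mu$ preserves $R$ and $P$, (M2) gives $V_{\Psi'}=V_{\Psi^*}\circ\mu^{-1}$. The order on $A$ is the same in all states, so also $\pi_{\Psi'}=\pi_{\Psi^*}\circ\mu^{-1}$. By invariance, $\pi_{\Psi'}\in\mathcal P$ and
$$\Phi(V_{\Psi'})=\Phi(V_{\Psi^*})\ge\Phi(V_{\pi_0}).\qquad∎$$

The list built in step 1 depends on neither $\mathcal P$ nor $\Phi$. For each $k$, a single list of polynomial length contains an optimal policy for every axiom and objective covered by the theorem.

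## 5 Tractable Axioms

### 5.1 Pivotal agents

Call an axiom *thick* if it contains at least one of any two policies that differ in exactly one state. The following lemma uses the familiar reason that a Boolean function with an odd number of ones depends on all its variables.

**Lemma 5.1.** *A thick axiom has repair number at most $1$. Every axiom that contains all policies without dummies is thick. In particular, nondictatorship is thick, and so is $\ell$-pivotality for every $\ell\le n$.*

*Proof.* If $D(\pi,\rho)$ contains distinct states $s,s'$, then a thick axiom contains $\pi_{\{s\}}$ or $\pi_{\{s,s'\}}$. So $\pi$ is not a minimal repair of $\rho$.

If $\pi$ has a dummy, then $|\pi^{-1}(x)|$ is divisible by $m!$ for every $x\in A$. A change in one state alters one of these numbers by exactly $1$, so the resulting policy has no dummy. ∎

### 5.2 Ontoness, vetoes, and combinations

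A *certificate* for $\pi\in\mathcal Q$ is a set $C$ of states such that every policy agreeing with $\pi$ on $C$ is in $\mathcal Q$. Ontoness has certificates of size $m$. In contrast, a certificate for $n$-pivotality must contain, for each agent, two states that differ only in that agent's ranking. Its size therefore grows with $n$.

Axioms that do have small certificates can be added to any other axiom at little cost.

**Lemma 5.2.** *Let $\mathcal P$ and $\mathcal Q$ be axioms.*

1. *$\mathrm{rep}(\mathcal P\cup\mathcal Q)\le\max\{\mathrm{rep}(\mathcal P),\mathrm{rep}(\mathcal Q)\}$.*
2. *If every policy in $\mathcal Q$ has a certificate of size at most $\kappa$, then $\mathrm{rep}(\mathcal P\cap\mathcal Q)\le\mathrm{rep}(\mathcal P)+\kappa$.*

*Proof.* A minimal repair for the union is a minimal repair for whichever of the two axioms contains it. This proves part 1.

For part 2, let $\pi$ be a minimal $(\mathcal P\cap\mathcal Q)$-repair of $\rho$, and let $C$ be a certificate for $\pi\in\mathcal Q$ with $|C|\le\kappa$. Let $\rho'$ follow $\pi$ on $C$ and $\rho$ elsewhere. Every hybrid of $\pi$ and $\rho'$ is in $\mathcal Q$ and is also a hybrid of $\pi$ and $\rho$. Hence $\pi$ is a minimal $\mathcal P$-repair of $\rho'$, and $|D(\pi,\rho)\setminus C|\le\mathrm{rep}(\mathcal P)$. ∎

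Veto-freeness and nondictatorship appear to need one witness per agent. A variation on the ultrafilter argument for Arrow's theorem [6] shows that a few witnesses suffice.

**Lemma 5.3.** *Let $\mathcal W$ be a family of sets with union $N$. Suppose that whenever $N$ is split into $q$ possibly empty parts, some part is contained in a member of $\mathcal W$. Then at most $2q-1$ members of $\mathcal W$ cover $N$.*

*Proof.* Call a set *small* if it is contained in a member of $\mathcal W$, and *large* otherwise. Sets of size at most one are small. Take a maximal collection of pairwise disjoint, inclusion-minimal large sets. It has at most $q-1$ members, since otherwise $N$ could be split into $q$ large parts. Each member is the union of a singleton and a proper subset, both of which are small. By maximality, the remaining agents form a small set. ∎

**Lemma 5.4.** *Nondictatorship has certificates of size at most $3$, and veto-freeness has certificates of size at most $2m-1$.*

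*Proof.* If $\pi$ is nondictatorial, the sets $W_s=\{i:d_i(s)\ne\pi(s)\}$ cover $N$. Given a split into two parts, take a state $s$ where one part ranks $x$ first and the other ranks $y\ne x$ first. One part is contained in $W_s$, so Lemma 5.3 applies with $q=2$.

If $\pi$ is veto-free, the sets $W_s=\{i:\pi(s)\text{ is last in }s(i)\}$ cover $N$. Given a split into $m$ parts, let each part rank a different alternative last. Lemma 5.3 then applies with $q=m$.

In both cases, the states that index a cover form a certificate. ∎

### 5.3 Nondictatorship on the reachable states

Certificates do not suffice here. Suppose that preferences never change, and that $I$ consists of $n$ states, in each of which a different single agent ranks $x$ first while the others rank $y$ first. Always selecting $y$ is reachably nondictatorial, but selecting $x$ in any one of these states creates a dictator.

Selecting $x$ in two of these states does not create a dictator. The proof below shows that, in general, the symmetry within blocks provides such an escape.

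**Theorem 5.5.** *Let $\mathcal N$ be the set of reachably nondictatorial policies, and let $\mathcal P$ be a thick axiom, possibly the set of all policies. Then $\mathrm{rep}(\mathcal P\cap\mathcal N)\le8|\Theta|^2$.*

*Proof.* Let $U_i=\mathrm{Reach}(d_i)$, and let $Z_i$ be the set of policies that agree with $d_i$ on $U_i$. By induction on the number of steps, a policy that agrees with $d_i$ either on $U_i$ or on its own reachable set has reachable set $U_i$. Hence $\mathcal N$ is the complement of $\bigcup_iZ_i$.

For $\mu\in G_\Theta$ we have $d_{\mu(i)}(\mu s)=d_i(s)$. Since $I$ is a union of classes, it follows that $U_{\mu(i)}=\mu U_i$. For $i\ne j$, define
$$X_{ij}=\{s\in U_i\cap U_j:\ d_i(s)\ne d_j(s)\}.$$
Within a block, $|X_{ij}|$ is the same for all pairs. Moreover, if $i$ and $j$ share a block, then the transposition $(i\,j)$ maps $X_{ij}$ to itself. It has no fixed point there, because $s(i)\neq s(j)$ for $s\in X_{ij}$.

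Let $\pi$ be a minimal $(\mathcal P\cap\mathcal N)$-repair of $\rho$, and put $D=D(\pi,\rho)$. Since $\pi\in\mathcal N$, each set
$$\Delta_i=\{s\in U_i:\pi(s)\ne d_i(s)\}$$
is nonempty. Say that $i$ *owns* $B\subseteq D$ if $B=\Delta_i$ and $\pi_B\in Z_i$. We use three observations.

**(a)** *If $\pi_B\in Z_i$, then $\Delta_i=B\cap U_i$, and $i$ owns $\Delta_i$.* Indeed, on $U_i$ the policy $d_i$ equals $\pi_B$, which differs from $\pi$ exactly on $B$.

**(b)** *If $i$ owns $B$ and $j$ owns $B'\ne B$, then $X_{ij}=(B\triangle B')\cap U_i\cap U_j$, and this set is nonempty.* The equality holds because $d_i=\pi_B$ and $d_j=\pi_{B'}$ on $U_i\cap U_j$. If $X_{ij}$ were empty, some policy would lie in both $Z_i$ and $Z_j$. Then $U_i=U_j\supseteq B\cup B'$, so $X_{ij}=B\triangle B'\neq\emptyset$, a contradiction.

**(c)** *If, in (b), $i$ and $j$ share a block and $|B\triangle B'|=2$, then $X_{ij}=B\triangle B'\subseteq U_i\cap U_j$, and $(i\,j)$ exchanges these two states.* This follows because $(i\,j)$ acts on the nonempty set $X_{ij}$ without fixed points.

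*Step 1: the agents of a block own at most three singletons.* Suppose that agents $1,2,3,4$ of one block own distinct singletons $\{s_1\},\dots,\{s_4\}$. By (c), all four states lie in each of $U_1,\dots,U_4$, and $(i\,j)$ maps $s_i$ to $s_j$. In particular,
$$\rho(s_1)=d_1(s_1)=d_4(s_4)=\rho(s_4)\ne\pi(s_4).\tag{1}$$

Let $B$ be $\{s_1,s_2\}$ or $\{s_1,s_2,s_3\}$, and suppose that $\pi_B\in Z_h$ for some agent $h$. If $h\in\{1,2,3,4\}$, then (a) gives $\Delta_h=B$, although $\Delta_h$ is a singleton. Otherwise, the transpositions among these four agents fix $h$, so they preserve $U_h$ and $d_h$. Since $B\cap U_h=\Delta_h$ is nonempty, all four states lie in $U_h$, and $d_h$ is constant on them. Therefore
$$\rho(s_1)=\pi_B(s_1)=\pi_B(s_4)=\pi(s_4),$$
which contradicts (1).

Both choices of $B$ thus give $\pi_B\in\mathcal N$. By thickness, one of these two hybrids is also in $\mathcal P$. This contradicts the minimality of $\pi$.

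*Step 2: every pair of the remaining states is owned.* Let $D'$ consist of the states $s\in D$ for which $\{s\}$ has no owner. Take distinct $s,s'\in D'$. By (a), $\pi_{\{s\}}\in\mathcal N$, so minimality gives $\pi_{\{s\}}\notin\mathcal P$. By thickness, $\pi_{\{s,s'\}}\in\mathcal P$, so minimality gives $\pi_{\{s,s'\}}\notin\mathcal N$. By (a), some nonempty subset of $\{s,s'\}$ is owned, and it must be the pair itself.

Color each edge of the complete graph on $D'$ by the block of one of its owners.

*Step 3: there is no monochromatic four-cycle.* Suppose that agents $i,j,i',j'$ of one block own $\{s_1,s_2\}$, $\{s_2,s_3\}$, $\{s_3,s_4\}$, $\{s_4,s_1\}$, respectively. Applying (c) to consecutive edges shows that $|X_{ij}|=2$ and that all four states lie in $U_i\cap U_{i'}$. By (b), $|X_{ii'}|=4$. But these two sizes must be equal.

A graph on $q$ vertices with no four-cycle has at most $\frac q4(1+\sqrt{4q-3})\le q^{3/2}$ edges [14]. With $q=|D'|\ge1$, Steps 2 and 3 give $q(q-1)/2\le|\Theta|q^{3/2}$. Hence $(q-1)^2\le4|\Theta|^2q$, and so $q\le4|\Theta|^2+1$. Together with Step 1,
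$$|D|\le4|\Theta|^2+1+3|\Theta|\le8|\Theta|^2.\qquad∎$$

We can now collect the consequences of Theorem 4.4.

**Corollary 5.6.** *Let $\mathcal M,\Theta,\Psi,\Phi$ be as in Theorem 4.4, with $m$ and $|\Theta|$ constant. Let $\mathcal P$ be any combination, by conjunctions and disjunctions, of ontoness, nondictatorship, veto-freeness, reachable nondictatorship, and $\ell$-pivotality for arbitrary $\ell\le n$. Then an optimal $\Psi$-consistent policy in $\mathcal P$ can be computed, or infeasibility detected, in polynomial time.*

*Proof.* For the analysis, write $\mathcal P$ as a union of conjunctions. Each conjunction consists of one thick axiom (the strongest pivotality requirement, or the trivial axiom), possibly $\mathcal N$, and axioms whose certificates have total size at most $m+3+(2m-1)$. Lemmas 5.1, 5.2, and 5.4 and Theorem 5.5 give
$$\mathrm{rep}(\mathcal P)\le8|\Theta|^2+3m+2.$$

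All five axioms are $\Theta$-invariant. To test a compact policy $\pi$, consider each agent $i$ in turn and split $\{i\}$ off as a separate block. Both $s(i)$ and $\pi(s)$ are constant on the resulting classes, and replacing $s(i)$ by a given ranking maps classes to classes. The set $\mathrm{Reach}(\pi)$ is a union of classes, which can be found by graph search in the MDP on classes. A scan of the classes therefore decides each axiom, and Theorem 4.4 applies. ∎

Theorems 5.4 and 5.8 of [10] correspond to the cases where $\Psi$ is trivial, $\Phi(V)=V(\hat s)$, and $\mathcal P$ is ontoness alone or nondictatorship alone.

## 6 Intractable Axioms

### 6.1 Monotonicity, neutrality, and anonymity

Each of these axioms links the actions taken in many pairs of states. We show that such links can encode Boolean variables.

**Theorem 6.1.** *Fix $m\ge3$, a rational $\gamma\in(0,1)$, and one of the axioms monotonicity, neutrality, or anonymity. Given a social choice MDP with an anonymous reward function and at most six types, a state $\hat s$, and a rational threshold, it is NP-hard to decide whether some policy that satisfies the axiom has $V_\pi(\hat s)$ at least the threshold.*

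*Proof.* We reduce from unweighted Max-Cut [5], through a bilinear formulation (cf. [11]). Let $H$ be a graph on $\{1,\dots,r\}$ with Laplacian $L$ and maximum cut size $\mathrm{mc}(H)$. Since $L$ is positive semidefinite, $x^\top Ly\le(x^\top Lx+y^\top Ly)/2$. For a sign vector $x$, the number $x^\top Lx$ is four times the size of its cut. By bilinearity,
$$\max_{x,y\in[-1,1]^r}x^\top Ly=4\,\mathrm{mc}(H),\tag{2}$$
and the maximum is attained at sign vectors. Extend $L$ by a zero row and column with index $0$.

We first describe a common scheme, and then implement it for each axiom.

**The scheme.** We use the six rankings of three alternatives $a,b,c$, written as words such as $abc$. Any further alternatives stay at the bottom in a fixed order.

A strict majority of the agents form a *clock*, which ignores the actions. Each clock agent holds $acb$ at time 0, $cab$ at time 1, a uniformly random element of $\{abc,bac\}$ at time 2, $bca$ at time 3, and $cba$ thereafter. The numbers of agents holding each ranking, which we call the *counts*, thus reveal whether the time is 0, 1, 2, 3, or later. Every other agent starts with a ranking that it cannot hold at times 1 and 2. Unspecified transitions are arbitrary, and unspecified rewards are zero.

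There are two *teams*. At time 1, regardless of the first action, they have independent, uniformly random configurations $w_1,w_2$. Each configuration $w$ has a *label* $(u,e)\in\{0,\dots,r\}\times\{\pm1\}$, and an involution $w\mapsto\bar w$ changes this label to $(u,-e)$. Each label $(u,e)$ has probability $p_u>0$.

At time 1, action $a$ *selects* team 1, and every other action selects team 2. If team $j$ is selected, the distribution of the next state depends only on $(j,w_j)$. A nonnegative *payoff* follows at time 2 or 3; we scale the corresponding reward by $\gamma^{-2}$ or $\gamma^{-3}$ to cancel the discount. For a given policy, let $h_j(w_j)$ be the expected payoff.

Each implementation will have three properties.

- **(P1)** The counts at time 1 determine $u$, $v$, and $ee'$, where $(u,e)$ and $(v,e')$ are the labels of the two teams.
- **(P2)** Every policy that satisfies the axiom has $h_j(w)+h_j(\bar w)\le1$ for all $j$ and $w$.
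- **(P3)** Let $f$ map pairs of labels to $\{a,b\}$, and let $g_1,g_2:\{0,\dots,r\}\to\{\pm1\}$ satisfy $g_1(0)=g_2(0)$. Some policy that satisfies the axiom follows $f$ at time 1 and has $h_j(w)=1$ whenever $w$ has a label of the form $(u,g_j(u))$.

Put $\varepsilon=(\min_up_u)^2/(2r)$ and
$$\delta=\varepsilon\,\frac{r+ee'L_{uv}}{p_up_v}\in[0,1].$$
Selecting team 2 gives the reward $(\delta-1)/\gamma$ at time 1. By (P1), this reward is anonymous. Every policy satisfies
$$V_\pi(\hat s)\le F(h):=\mathbb E\big[\max\{h_1(w_1),\,h_2(w_2)+\delta-1\}\big].$$

The function $F$ is convex and nondecreasing. Its maximum over nonnegative $h$ obeying (P2) is therefore attained at a $\{0,1\}$-valued $h$ with $h_j(w)+h_j(\bar w)=1$ throughout. For such $h$, the inner maximum equals $h_1+\delta(1-h_1)h_2$. There are also $x_u,y_v\in[-1,1]$ such that
$$\mathbb E[1-h_1\mid(u,e)]=\frac{1+ex_u}2,\qquad\mathbb E[h_2\mid(v,e')]=\frac{1+e'y_v}2.$$
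By independence,
$$F(h)=\frac12+\frac\varepsilon4\sum_{u,v,e,e'}(r+ee'L_{uv})(1+ex_u)(1+e'y_v)=\frac12+\varepsilon\big(r(r+1)^2+x^\top Ly\big).$$
By (2), the optimal value is at most
$$\frac12+\varepsilon\big(r(r+1)^2+4\,\mathrm{mc}(H)\big).\tag{3}$$

Conversely, take optimal sign vectors in (2). Set $g_1(u)=-x_u$ and $g_2(u)=y_u$ for $u\ge1$, and set $g_1(0)=g_2(0)=1$. By (P2) and (P3), these choices determine $h$ as a function of the labels. Let $f$ select a team that attains the inner maximum in $F(h)$. The policy given by (P3) then attains (3), so (3) is the optimal value.

The implementations have $n=O(r)$, so the reward table has polynomial size. It remains to describe them.

**Monotonicity.** Each team consists of $r$ *counters*, which draw uniform bits, and one *flag*, which draws a uniform sign. The label consists of the number of ones and the sign. The involution flips the sign. The rankings at time 1 are:

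| Agents | Bit 0 or sign $+$ | Bit 1 or sign $-$ |
|---|---|---|
| Counters of team 1 | $abc$ | $cab$ |
| Counters of team 2 | $cba$ | $bac$ |
| Both flags | $abc$ | $cba$ |

The counts of $cab$ and $bac$ give $u$ and $v$. The count of $abc$ then gives the number of positive flags, which proves (P1).

At time 2, the selected counters keep their rankings, and the other counters take their bit-0 ranking. The selected flag moves to $bca$ if its sign is $+$, and to $acb$ otherwise. The other flag moves to $abc$. Say that $a$ *matches* $bca$ and that $b$ *matches* $acb$. The payoff is $1$ if the action at time 2 matches the selected flag. The counts reveal that flag's ranking, since no other agent holds $bca$ or $acb$ at this time. There are five types.

For (P2), fix the clock's rankings at time 2. The states resulting from $w$ and $\bar w$ differ only in the selected flag. Suppose that a monotone policy matches in both. The ranking $abc$ arises from $bca$ by raising $a$, and from $acb$ by raising $b$. The policy would have to select both $a$ and $b$ when the flag holds $abc$, which is impossible.

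For (P3), partially order the six rankings by the two chains
$$bca<bac<abc<acb,\qquad bca<cba<cab<acb,$$
and order profiles coordinatewise. Raising $a$ moves a ranking up in this order, and raising $b$ moves it down. Prescribe $f$ on the possible states at time 1. On the possible states at time 2, prescribe $a$ if $g_j(u)=+1$ and $b$ otherwise, where $j$ is the selected team and $u$ is its number of ones.

Comparable states receive equal prescriptions, for the following reasons.

- Distinct states at time 1 are incomparable, because each row of the table is an incomparable pair.
- The clock makes states at time 1 incomparable with states at time 2.
- Comparable states at time 2 agree on all counters. Hence they have the same $(j,u)$, or both have $u=0$.

Now select $a$ whenever the profile, restricted to $\{a,b,c\}$, is at least some state with prescription $a$. Select $b$ otherwise. This policy is monotone and follows all the prescriptions.

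**Anonymity.** We use the same teams, labels, and involution, and add a *decoy* agent, for a total of six types. The rankings are now:

| Agents | Time 1 (0 or $+$ / 1 or $-$) | Time 2, if selected | Time 2, otherwise |
|---|---|---|---|
| Counters of team 1 | $abc$ / $acb$ | $abc$ / $cab$ | $abc$ |
| Counters of team 2 | $abc$ / $bca$ | $abc$ / $cba$ | $abc$ |
| Flag of team 1 | $abc$ / $bac$ | $bca$ / $acb$ | $cba$ |
| Flag of team 2 | $abc$ / $cba$ | $bca$ / $acb$ | $cab$ |

The decoy holds $abc$ at time 1 and a uniformly random element of $\{bca,acb\}$ at time 2.

At time 3, the selected flag moves to $bac$ if the action at time 2 matched its ranking. The decoy moves to $bac$ if that action did not match the decoy's ranking. In all other cases, agents outside the clock move to $abc$. These rules define stationary transition models: the only ranking that an agent can hold at both times 1 and 2 is a counter's $abc$, which always leads to $abc$.

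The payoff is $2$ if two agents hold $bac$ at time 3. This happens exactly when the action matched the selected flag and the decoy held the opposite ranking.

At time 1, the counts of $acb,bca,bac,cba$ reveal both labels, so (P1) holds. For (P2), fix the clock's rankings at time 2. With probability $1/2$ the decoy is opposite to the selected flag. The resulting states for $w$ and $\bar w$ differ by exchanging these two agents. An anonymous policy takes the same action in both, and so is paid in at most one.

For (P3), observe that at time 2 the counts of $(cab,cba)$ are $(u+1,0)$ if team 1 was selected and $(0,v+1)$ otherwise. An anonymous policy can thus follow $f$ at time 1 and match the sign prescribed by $g_j$ at time 2.

**Neutrality.** Each team consists of $2r+1$ agents that draw uniform bits. Team 1 encodes bits 0 and 1 by $abc$ and $bac$, and team 2 encodes them by $cab$ and $cba$. A configuration with $q$ ones has label $(q,+1)$ if $q\le r$, and $(2r+1-q,-1)$ otherwise. The involution complements all bits. The counts of $bac$ and $cba$ give (P1).

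At time 2, the selected team keeps its rankings, and each agent of the other team draws a uniform ranking from $\{acb,bca\}$. The payoff is $1$ if the action at time 2 is $a$. There are three types.

The transposition $(a\,b)$ maps the distribution of the state at time 2 given $(j,w)$ to its distribution given $(j,\bar w)$. A neutral policy cannot select $a$ in both a state and its image, which proves (P2).

For (P3), prescribe $f$ at time 1. At time 2, if the selected team $j$ has label $(u,e)$, prescribe $a$ when $e=g_j(u)$ and $b$ otherwise. Only the identity permutation of $A$ fixes a state. The prescriptions therefore extend to a neutral policy, provided that they are compatible whenever both $s$ and $\sigma s$ are prescribed. Such a $\sigma$ fixes the alternatives outside $\{a,b,c\}$. Consider its effect on a clock agent.

- If both states belong to time 1, then $\sigma$ is the identity.
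- If both belong to time 2, then $\sigma$ is the identity or $(a\,b)$, and the prescriptions are compatible.
- If they belong to different times, then $\sigma(c)\ne c$. However, an agent of the selected team ranks $c$ in the same position in both states, which forces $\sigma(c)=c$. So this case does not occur.

This establishes (P3) and completes the proof. ∎

### 6.2 Ontoness on the reachable states

In view of Theorem 5.5, one might expect reachable ontoness to be tractable as well. The obstacle is that a policy can postpone an unwanted alternative for an exponentially long time.

**Proposition 6.2.** *For every $n$, there is a social choice MDP with three alternatives, one type, $\gamma=1/2$, and a single initial state, in which the optimal value of a reachably onto policy has a denominator with at least $2^n$ binary digits. The transition model does not depend on $n$, and the reward depends only on the action.*

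*Proof.* Name four rankings by the pairs $(x,y)\in\{0,1\}^2$, and a fifth by $\bot$. Action $a$ sends $(x,y)$ to $(y,z)$, where $z$ is a uniform bit. All other transitions lead to $\bot$. Action $c$ has reward $-1$, and actions $a,b$ have reward $0$. All agents start at $(0,0)$. Every reachably onto policy has a negative value.

Let $K=2^n$. List $\{0,1\}^n$ as $w_1,\dots,w_K$, and let $w_0=w_1$ be the zero vector. Identify a state in which all agents hold pairs with a pair of vectors. Select $a$ in $(w_{j-1},w_j)$ for $1\le j<K$, select $c$ in $(w_{K-1},w_K)$, and select $b$ elsewhere.

This policy is reachably onto. The index $j$ grows by at most one per step, so $c$ is not selected before time $K-1$. It is also selected at most once. The optimal value is thus a rational number in $[-2^{1-K},0)$, and its denominator is at least $2^{K-1}$. ∎

By Lemma 3.1, applied to the restriction that forces a given policy, compact policies have values of polynomial length. So for large $n$, no optimal policy in this example is compact.

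## 7 Discussion

**The boundary of tractability.** A bounded repair number is sufficient for tractability, and Observation 4.3 shows that it is the exact limit of Lemma 4.2. We do not claim that it is necessary. Local axioms can have large repair numbers, which is why Theorem 4.4 treats them separately. A full classification of the tractable axioms remains open.

**Fewer alternatives or types.** Theorem 6.1 uses three alternatives, and we do not know whether it holds for two. With a single type, anonymity is tractable, because the canonical policy is then anonymous. We leave monotonicity and neutrality open in that case.

**Running time.** Like those of [10], our algorithm assumes constant numbers of alternatives and types, and its exponent is large. A bound in Theorem 5.5 that does not depend on $|\Theta|$ would reduce the exponent considerably for reachable nondictatorship.
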